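\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{noitemsep,topsep=2pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\unif}{\mathsf U}
\newcommand{\snake}{\textsc{Snake}}
\newcommand{\snakep}{\textsc{Snake}$^{+}$}

\title{\bf The Limits of Label Shuffling in the Snake Algorithm\\ for Sparse Binary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
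\maketitle

\begin{abstract}
The \snake{} algorithm of Nie, Wang and Zhang samples binary matrices with given row and column sums by flipping the first loop closed by a random alternating path. Its variant \snakep{} also shuffles rows and columns of equal sum, and is far faster on some empirical diagnostics. We determine how much the shuffles gain. Suppose that the margins are bounded, that each value which occurs has positive frequency, and that neither the row sums nor the column sums are all one. Then both chains have total-variation cutoff at explicit multiples of $\sqrt n\log n$, where $n$ is the number of columns. The ratio of their worst-case mixing times is asymptotic to an explicit number in $(2,4]$, and every value in this interval occurs. The lower bounds for \snakep{} come from two families of initial matrices, one rich in four-cycles and one in which the row and column sums of the ones are correlated. The matching upper bounds come from an entropy comparison between \snake{} and random erasure of ones. We also give unbounded $n\times n$ margins on which both chains need $\Omega(n^5)$ steps. They show that the known universal spectral-gap bound has the right order for square matrices.
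\end{abstract}

\section{Introduction}\label{sec:intro}
Many conditional tests compare an observed binary matrix with a uniformly random matrix that has the same row and column sums. Species co-occurrence studies and goodness-of-fit tests for the Rasch model are standard examples. The null distribution is usually approximated by sequential importance sampling \citep{CDHL} or by a Markov chain \citep{BC89}. For a Markov chain, the central question is how many steps are needed to forget the observed matrix.

\citet{NWZ} recently introduced the \snake{} chain, which changes about $\sqrt n$ entries of a sparse matrix in each step. They prove two mixing results. On $n\times n$ permutation matrices the mixing time has order $\sqrt n\log n$. For arbitrary $n\times n$ margins the lazy chain has spectral gap at least $n^{-5}$, by comparison with the swap-chain bound of \citet{FQW}. They expect this universal estimate not to be sharp, and they ask for sharp bounds for wider families of margins.

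The same paper proposes an acceleration, \snakep{}, which periodically permutes rows of equal sum and columns of equal sum. In an experiment with $n=1000$ and all margins equal to $10$, \snakep{} reached one convergence threshold about fifty times sooner than \snake{}. For another diagnostic it gave no gain. The experiment therefore leaves open whether shuffling changes the order of the mixing time, its constant, or neither.

We answer this question for bounded margins, regular or not, in which every value that occurs has positive frequency and neither margin vector is identically one. Let $b$ be the largest column sum. Section~\ref{sec:constants} defines a time unit $\tau\asymp\sqrt n$ and a rate $\theta>1/b$, both computed directly from the margins.
\begin{itemize}
\item \snake{} has cutoff at $b\,\tau\log n$ steps (Theorem~\ref{thm:snake}).
\item \snakep{} has cutoff at $\max\{b/4,\,1/(2\theta)\}\,\tau\log n$ steps (Theorem~\ref{thm:plus}). Thus shuffling gains the factor $\min\{4,2\theta b\}$, however often it is applied.
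\end{itemize}
A short additional construction, with unbounded margins, shows that the exponent in the universal bound $n^{-5}$ cannot be improved and that shuffling does not remove the bottleneck (Theorem~\ref{thm:worst}).

The closest earlier work on relabeling is by \citet{BergerCarstens}. They showed that a random degree-preserving relabeling reduces the switch and Curveball chains to their projections on isomorphism classes. They deduced that it cannot slow mixing and gave examples where it helps greatly. For regular bipartite graphs of fixed degree, \citet{TY} obtained mixing in $O(n\log n)$ steps for the switch chain by comparison with the configuration model. Cutoff is known for random transpositions, random $k$-cycles and other conjugacy-invariant walks on permutations \citep{DS,Hough,BS}. The permutation-matrix theorem of \citet{NWZ} rests on this invariance, which is lost for our margins. A \snake{} loop must avoid itself in the current matrix, and this changes the law of a step by a constant amount in total variation. Moreover, ones in different columns are moved at different rates. The second feature is responsible for the continuum of speed-up factors.

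Section~\ref{sec:alg} describes the two chains and the constants. Section~\ref{sec:theory} states the results and explains the proofs. Section~\ref{sec:examples} evaluates the formulas in examples. Complete proofs are in Appendix~\ref{app}.

\section{The Snake Algorithm and Label Shuffling}\label{sec:alg}
Let $\Sigma$ be the set of $m\times n$ binary matrices with row sums $r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$. Let $\pi$ be the uniform law on $\Sigma$ and $N=\sum_i r_i$ the number of ones. We regard a matrix as a bipartite graph whose vertices are the rows and columns and whose edges are the ones. Logarithms are natural, and $\KL$ denotes relative entropy.

\subsection{One step of the algorithm}
Turn each one into an arc from its column to its row, and each zero into an arc from its row to its column. A \snake{} step starts on a uniformly random arc and follows uniformly random outgoing arcs until some vertex is reached a second time. It then flips all entries of the directed cycle just closed, which we call the \emph{loop}. The resulting kernel $P$ is symmetric and irreducible \citep[Theorem~1]{NWZ}. We study $P$ itself, without laziness.

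\subsection{Equal-margin label shuffling}
Let $S$ be the kernel that uniformly permutes the rows within each class of equal row sum, and likewise the columns. Since $S^2=S$ and $SP=PS$, any fixed schedule with $t$ \snake{} steps and at least one shuffle has kernel $SP^t$. We count only \snake{} steps and define
\[
\tmix(\epsilon)=\min\{t:\max_M\|P^t(M,\cdot)-\pi\|_{\mathsf{TV}}\le\epsilon\},\qquad
\tmix^+(\epsilon)=\min\{t:\max_M\|SP^t(M,\cdot)-\pi\|_{\mathsf{TV}}\le\epsilon\}.
\]
A sequence of chains has \emph{cutoff} if the leading term of its mixing time does not depend on $\epsilon\in(0,1)$.

\subsection{Margins and constants}\label{sec:constants}
Except in Theorem~\ref{thm:worst}, we let $n\to\infty$ along feasible margins satisfying the following condition.

\begin{assumption}\label{ass}
For a fixed $\Delta$, all row and column sums lie in $\{1,\dots,\Delta\}$. Each value that occurs as a row sum occurs in at least $n/\Delta$ rows, and the same holds for columns. Some row sum and some column sum are at least two.
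\end{assumption}

In particular $m\asymp n\asymp N$. The last requirement excludes a degenerate case: if all row sums or all column sums are one, a single shuffle gives an exact sample.

Let $p_c$ be the fraction of columns with sum $c$, and put
\[
b=\max_jc_j,\qquad q=1+\frac{n}{N^2}\sum_{i=1}^m r_i(r_i-1),\qquad \tau=\sqrt{\frac{8qn}{\pi}} .
\]
(Under a square root, $\pi$ is the usual constant.) In equilibrium, a given column lies on a loop about once every $\tau$ steps. Each such visit moves one of its ones to a nearly uniform column. In units of $\tau$, the sum of the column holding a tagged one therefore evolves approximately with generator
\[
(G\psi)(c)=\frac1c\Big(\sum_{c'}p_{c'}\psi(c')-\psi(c)\Big).
\]
This generator is reversible for the weights $cp_c$. Its nonconstant eigenfunctions are $\psi(c)=1/(1-xc)$, with eigenvalue $-x$, where
\begin{equation}\label{eq:secular}
\sum_c\frac{c\,p_c}{1-xc}=0 .
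\end{equation}
There is one root between each two consecutive values of $1/c$, so every root exceeds $1/b$. If neither the row sums nor the column sums are constant, let $\theta$ be the smallest root. Otherwise let $\theta=\infty$.

\section{Theoretical analysis}\label{sec:theory}
\subsection{Mixing time without shuffling}
\begin{theorem}[\snake]\label{thm:snake}
Under Assumption~\ref{ass}, for every fixed $0<\epsilon<1$,
\[
\tmix(\epsilon)=(1+o(1))\,b\,\tau\log n .
\]
The same asymptotics hold from every sequence of initial matrices.
\end{theorem}

This is the time needed to move every one that starts in a column of largest sum. The content of the theorem is that no other information lasts longer.

\subsection{Mixing time with shuffling}
\begin{theorem}[\snakep]\label{thm:plus}
Under Assumption~\ref{ass}, for every fixed $0<\epsilon<1$,
\[
\tmix^+(\epsilon)=(1+o(1))\max\Big\{\frac b4,\frac1{2\theta}\Big\}\,\tau\log n .
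\]
Consequently $\tmix(\epsilon)/\tmix^+(\epsilon)=\min\{4,2\theta b\}+o(1)$.
\end{theorem}

The two terms come from two constructions. In the first, the initial matrix has order $n$ disjoint four-cycles through columns of sum $b$. After $s\tau$ steps about $ne^{-4s/b}$ of them survive, while a uniform matrix has $O(1)$ four-cycles. In the second, the initial matrix has an excess of order $n$ of ones between one class of rows and one class of columns. A suitable weighted excess decays like $ne^{-\theta s}$ and is visible until it reaches $\sqrt n$. Both statistics ignore labels, so the lower bound also holds for adaptively chosen relabelings.

\subsection{Arbitrary margins}
\begin{theorem}[Worst-case margins]\label{thm:worst}
For every $n\ge5$ there are $n\times n$ margins, all between $1$ and $n-1$, for which $P$ has spectral gap $O(n^{-5})$ and $\tmix(1/4)\ge\tmix^+(1/4)=\Omega(n^5)$.
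\end{theorem}

Together with Theorem~8 of \citet{NWZ}, this shows that the worst-case relaxation time of \snake{} on $n\times n$ matrices is $\Theta(n^5)$. The corresponding order for the swap chain is $n^4$ \citep{FQW}.

\subsection{Entropy estimates}\label{sec:entropy}
The upper bounds rest on two estimates that hold for any initial law. Write $M_t$ for the \snake{} chain and $D_t=\KL(\mathrm{law}(M_t)\|\pi)$. The first estimate gives the right time scale with an unspecified constant.

\begin{prop}\label{prop:contract}
Under Assumption~\ref{ass} there is $C=C(\Delta)$ such that, for large $n$ and every initial law,
\[
D_{t+1}\le\Big(1-\frac1{C\sqrt n}\Big)D_t+n^{-10}.
\]
\end{prop}

The second estimate gives the constant. Attach $r_i$ \emph{row stubs} to row $i$ and $c_j$ \emph{column stubs} to column $j$. A \emph{configuration} is a perfect matching of row stubs to column stubs. A \emph{lift} of $M$ is a configuration with one edge for each one of $M$. Take a uniform lift of $M_t$ and keep $v$ of its edges, chosen uniformly. Let $K_t(v)$ be the relative entropy of the result with respect to a uniform partial matching with $v$ edges. Finally, put
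\[
q(M)=1+\frac1n\sum_i\sum_{j\ne j'}\frac{M(i,j)M(i,j')}{c_jc_{j'}},\qquad \chi_t=\big(\bE(q(M_t)-q)^2\big)^{1/2}.
\]

\begin{prop}[Comparison with erasure]\label{prop:erase}
Suppose Assumption~\ref{ass} holds and fix $0<\delta\le1/20$. Put $v_1=\lceil N^{1-\delta}\rceil$ and $W=\lceil(1+3\delta)\delta\, b\tau\log N\rceil$. For large $n$ and every initial law,
\[
D_{t+W}\le\max_{t\le t'\le t+W}K_{t'}(v_1)
+N^{5\delta}\Big(1+\sqrt N\max_{t\le t'\le t+W}\chi_{t'}\Big)\big(1+\sqrt{D_t}\big).
\]
\end{prop}

Thus $W$ steps destroy as much information as erasing all but a fraction $N^{-\delta}$ of the ones, up to an error involving only the square root of the entropy. Without shuffling, erasure divides the entropy by about $N^\delta$, and iteration gives Theorem~\ref{thm:snake}. After shuffling, the surviving ones reveal only the counts of small trees and cycles. Once these counts are in equilibrium, each further window takes a square root of the entropy, which gives Theorem~\ref{thm:plus}.

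To prove Proposition~\ref{prop:erase}, we run time backwards and record which ones must be known in order to generate a given part of the output. This is reminiscent of the marking argument of \citet{Matthews}, and comparing noise with erasure follows the spirit of \citet{Sam}. The new difficulty is that self-avoidance leaks information about the unrecorded ones. We show that exchanging two of them changes the law of the record by only $N^{-1+O(\delta)}$, and then apply a transport inequality. Proposition~\ref{prop:contract} combines an inequality of \citet{BrCa} with a recursion on the size of the resampled block, as in the local-to-global method of \citet{CLV}.

\section{Examples}\label{sec:examples}
The following statements evaluate the leading terms in Theorems~\ref{thm:snake} and~\ref{thm:plus}. They are not simulation results.

\paragraph{Regular margins.} If $m=n$ and all margins equal a fixed $d\ge2$, then $q=2-1/d$. The cutoff for \snake{} is at $\sqrt{8d(2d-1)n/\pi}\,\log n$, and that for \snakep{} is at one quarter of this time.

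\paragraph{Every factor between two and four.} Let $m=n$. Suppose that a fraction $p+o(1)$ of the rows and of the columns have sum two and the others have sum one, where $0<p<1$. Equation~\eqref{eq:secular} gives $\theta=(1+p)/2+o(1)$. The speed-up tends to $2(1+p)$, and the slowest statistic is the correlation of row and column sums rather than a cycle count.

\paragraph{Transposition.} Let all row sums be two, and let the column sums be one and three in equal numbers. In units of $\sqrt{8n/\pi}\log n$, \snake{} mixes at time $3\sqrt{3/2}\approx3.67$. On the transposed matrix it mixes at time $2\sqrt{7/4}\approx2.65$. The formulas thus indicate which orientation of the data to use.

\section{Conclusion}
Under Assumption~\ref{ass}, label shuffling improves the worst-case mixing time of \snake{} by an asymptotic factor greater than two and at most four. It does not change the order $\sqrt n\log n$. For unrestricted square margins, the exponent in the universal gap bound is optimal.

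Our arguments do not identify the cutoff windows. They also do not cover growing margins or values that occur in only $o(n)$ rows or columns. Rare values create small shuffling classes, so other speed-up factors may occur there.

\appendix
\section{Proofs of the theoretical results}\label{app}
\subsection{Notation and standard tools}
Constants may depend on $\Delta$ and on other fixed parameters in use, such as $\delta$. The notation $\tO$ hides powers of $\log N$. A quantity is \emph{negligible}, written $\negl$, if it is smaller than every power of $1/N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement is negligible. Relative entropies with respect to uniform laws on matchings are $O(N\log N)$, so discarding a negligible event changes them negligibly. Put
\[
J=\lceil\sqrt N\log N\rceil,\qquad \phi(y)=y\log y-y+1,\qquad \kappa=\min\{2/b,\theta\}.
\]

Let $\unif$ be the uniform law on configurations. Numbering the stubs gives each configuration a parity. Since $b\ge2$, all matrices have the same number of even lifts. A partial matching $V$ is \emph{simple} if it has no parallel edges, and its unmatched stubs are \emph{free}. A collection of edges is \emph{disjoint} if no two share a row or a column. For a stub $s$ of column $j$, or an edge using it, put $g(s)=1/(nc_j)$. Thus $g$ is a probability law on the edges of any configuration.

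We use four known facts.
\begin{enumerate}[label=(F\arabic*)]
\item Consider a function of a uniform permutation, or of a uniform subset of given size, on at most $N$ points. If it changes by at most one under a transposition, it is subgaussian with variance proxy $O(N)$ \citep{Maurey}. Hence a law on permutations with relative entropy $D$ can be coupled to the uniform law at expected transposition distance $O(\sqrt{ND})$ \citep{BG}.
\item For a random permutation of $h\ge2$ points, the relative entropies of its $h$ coordinates sum to at most $h\log h/\log h!$ times its own relative entropy, all with respect to uniform laws \citep[Theorem~1.9, blocks of size $h-1$]{BrCa}. This factor is at most $2$ and equals $1+O(1/\log h)$.
\item On a probability space, $\|f\|_{3/2}^2\ge(\bE f)^2+\frac12\|f-\bE f\|_{3/2}^2$ and $\|f\|_3^2\le(\bE f)^2+2\|f-\bE f\|_3^2$ \citep[Theorem~1]{RX}.
\item If $V$ is simple and has $h\ge h(\Delta)$ free stubs on each side, a uniform completion of either parity is simple with probability bounded below. This is the usual Poisson approximation for bounded degrees \citep{Bender,Bollobas}. The number of parallel pairs has bounded mean, and its factorial moments are those of a Poisson variable up to $o(1)$. Parity does not affect these moments, because the alternating group is $(h-2)$-transitive.
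\end{enumerate}

We also use a simple tail bound. Sample $h$ edges of a configuration, either uniformly without replacement or independently from $g$. Call two edges \emph{close} if they are within a fixed distance. A union bound gives
\begin{equation}\label{eq:close}
\bP(\text{the sample contains $z$ close pairs with no common member})\le (Ch^2/N)^z/z! .
\end{equation}
Each edge is close to $O(1)$ others. So for a sample of distinct edges, \eqref{eq:close} controls the total number of close pairs.

\subsection{The law of one step}
List the ones of the loop as $x=(x_1,\dots,x_k)$, in order of traversal from a uniformly chosen starting point. On a lift, with $x_i=(u_i,s_i)$, the step replaces $x_i$ by $(u_i,s_{i+1})$, with indices modulo $k$. This takes a uniform lift of $M_t$ to a uniform lift of $M_{t+1}$. A disjoint tuple is \emph{admissible} if all the new edges lie in zero cells.

We compare \snake{} with the \emph{free walk}, defined on every configuration $\sigma$. It starts at a uniform row. It then repeatedly draws an edge from $g$ and visits first its column and then its row. It stops at the first repeated vertex and changes the loop as above. Its probability of producing a disjoint tuple $x$ is
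\begin{equation}\label{eq:free}
Q_\sigma(x)=\frac{H_\sigma(x)}{k}\prod_{i=1}^kg(x_i),
\end{equation}
where $H_\sigma(x)$ is the probability of reaching a vertex of $x$ before repeating a vertex. Changing the loop alters neither $H_\sigma(x)$ nor the product. So the free walk defines a symmetric kernel and preserves $\unif$. Note that \eqref{eq:free} does not depend on the order of $x$.

\begin{lemma}\label{lem:step}
The following hold uniformly in the current state.
\begin{enumerate}[label=(\alph*)]
\item Both walks make at most $J$ draws w.o.p., and visit a given vertex with probability $O(N^{-1/2})$. For $2\le k\le J$ we have $H_\sigma(x)\asymp\min\{1,k/\sqrt N\}$, and \snake{} produces an admissible $x$ with probability $(1+\tO(N^{-1/2}))Q_\sigma(x)$. In particular, each such $k$ has probability $O(N^{-1/2})$.
\item Let $U$ be uniform on $[0,1]$ and let $R$ be independent with $\bP(R>y)=e^{-y^2/2}$. For \snake{}, the distribution function of $k$ is within $\tO(N^{-1/2})$ of that of $UR\sqrt{n/q(M)}$. Hence $\lambda(M):=\bE(k\mid M)=(1+o(1))\sqrt{\pi n/(8q(M))}$.
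\item Given $k\le J$, the \snake{} loop has density at most $e^{O(\log^2N)}$ with respect to $g^{\otimes k}$, and $(x_i,x_{i+1})$ is within $\tO(1/k)$ of $g\otimes g$ in total variation. A given edge $e$ lies on the loop with probability $(1+o(1))\lambda(M)g(e)$. Two given edges both do so with probability $\tO(1/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In both walks each new column is uniform on all but at most $\Delta$ columns. After $i$ draws, the next one repeats a vertex with probability between $(i-\Delta)/n$ and $O((i+1)/N)$. It visits a given vertex with probability $O(1/N)$. The number of draws therefore has Gaussian tails on the scale $\sqrt N$, which gives the first sentence and the upper bound on $H$. For the lower bound, each draw of the free walk hits a column of $x$ with probability $k/n$. With probability bounded below, the walk has neither stopped nor hit $x$ after a small multiple of $\min\{\sqrt N,N/k\}$ draws.

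For \snake{}, formula \eqref{eq:free} holds with its own hitting probability and with factors $1/(n-r_i)$ in place of $1/n$. Along a path with at most $J$ draws these factors contribute $1+O(J/N)$. Free paths that reach $x$ and move from a row to a column through a one have probability $O(J^2k/N^2)$. \snake{} paths that start on a one and reach $x$ have probability $O(Jk/N^2)$. Both are $\tO(N^{-1/2})H_\sigma(x)$.

(b) The two walks can be coupled with failure probability $O(J/N)$, so consider independent draws from $g$. Two draws share a vertex with probability $q(M)/n$. Given that the first $j$ are disjoint, each has law within $O(j/N)$ of $g$, even given the others. So the next draw meets one of them with probability $jq(M)/n+O(j^2/N^2)$. It follows that $j\le J$ draws are disjoint with probability $\exp(-q(M)j^2/(2n)+\tO(N^{-1/2}))$. Outside an event of probability $\tO(N^{-1/2})$, the final draw meets exactly one earlier draw and avoids the initial row. By exchangeability that earlier draw has a uniform index, and $k$ is the difference of the two indices.

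(c) The admissible tuples have $g^{\otimes k}$-measure at least $(1-O(J/N))^J$, so (a) gives the density bound. Given all loop edges but one, only $O(J)$ values of the remaining edge are excluded. Changing it changes $H$ by $O(N^{-1/2})$, which is a relative change of $\tO(1/k)$. Its conditional law is thus $g(1+\tO(1/k))$ on the allowed values, and is always $O(g)$. A given edge is excluded with probability $O(J/N)$. The remaining claims follow by summing over positions.
\end{proof}

\subsection{Counts of small trees and cycles}
A \emph{typed graph} is a connected bipartite graph whose vertices are each labeled as a row or column with a prescribed sum. Let $X_T(M)$ count the injective, label-preserving homomorphisms of $T$ into $M$. For a vertex $w$, let $d_w$ be its prescribed sum and $n_w$ the size of its class. With falling factorials $(d)_i$, put
\[
X_T^*=N^{-e(T)}\prod_{w\in T}n_w\,(d_w)_{\deg_Tw},\qquad Y_T=X_T-X_T^*.
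\]
Fix $\ell\ge2$ and let $Z(M)$ count the cycles of length at most $2\ell$. Let $k_t$ be the value of $k$ in the step from $M_t$, and define the clock $L_t=n^{-1}\sum_{i<t}k_i$. The next lemma uses the differential equation method \citep{Wormald}.

\begin{lemma}\label{lem:local}
Fix $C_0$. From any initial matrix, w.o.p., for all $t\le C_0\tau\log N$ and all typed trees $T$ with at most $\ell$ edges,
\begin{equation}\label{eq:trees}
|Y_T(M_t)|=\tO\big(Ne^{-\kappa L_t}+\sqrt N\big),\qquad |q(M_t)-q|=\tO\big(e^{-\kappa L_t}+N^{-1/2}\big),
\end{equation}
and both $L_t$ and $n^{-1}\sum_{i<t}\lambda(M_i)$ equal $t/\tau+o(\log N)$. In the same range,
\[
\bE Z(M_t)\le N^{1+o(1)}e^{-4t/(b\tau)}+O(1).
\]
\end{lemma}

\begin{proof}
\emph{Drift.} Deleting an edge $e$ splits $T$ into a tree $T_e$ rooted at a row and a tree $T'_e$ rooted at a column. Let $c_e$ be the prescribed sum of that column and $d'_e$ its degree in $T'_e$. Let $T_e+c$ be $T_e$ with a column leaf of sum $c$ attached to the root. For an edge $y$ of $M$, let $a_e(y)$ count the copies of $T_e$ in $M-y$ rooted at the row of $y$. Define $a'_e(y)$ in the same way from $T_e'$ and the column of $y$.

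By \eqref{eq:close} and Lemma~\ref{lem:step}(c), the loop has $\tO(1)$ close pairs w.o.p. Up to $O(1)$ for each close pair, one step changes $X_T$ by
\[
\sum_{i=1}^k\Big(\sum_{e\in T}a_e(x_i)a'_e(x_{i+1})-\#\{\text{copies of $T$ using }x_i\}\Big).
\]
Under $g^{\otimes k}$ this sum has mean $(k/n)(\Phi_T+O(Z))$, where
\begin{equation}\label{eq:drift}
\Phi_T=\sum_{e\in T}\Big(\frac{(c_e-d'_e)X_{T'_e}}{nc_e}\sum_c\frac{X_{T_e+c}}c-\frac{X_T}{c_e}\Big).
\end{equation}
The term $O(Z)$ is absent when $T$ is a single edge. Let $\omega_t$ be the actual change minus this mean. By Lemma~\ref{lem:step}(c), its conditional expectation is $\tO(1)$. The bounded-differences inequality under $g^{\otimes k}$ and the density bound give $|\omega_t|=\tO(N^{1/4})$ w.o.p. By Azuma's inequality, all partial sums of the $\omega_t$ are $\tO(\sqrt N)$ w.o.p.

Write $E_t=Ne^{-\kappa L_t}+\sqrt N$. Suppose a sequence with $y_0=O(N)$ satisfies
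\begin{equation}\label{eq:rec}
y_{t+1}=(1-ak_t/n)y_t+(k_t/n)\tO(E_t)+\omega_t,\qquad \kappa\le a=O(1).
\end{equation}
Subtracting the partial sums of $\omega$ and iterating gives $|y_t|=\tO(E_t)$, since $L_t=\tO(1)$. A new short cycle requires a close pair, and each old cycle has at least four edges. So $Z$ satisfies \eqref{eq:rec} as an upper bound with $a=4/b$, and $Z(M_t)=\tO(E_t)$.

\emph{Induction on the number of edges.} Single vertices have $Y_T=0$. Substituting $X^*$ makes every summand of \eqref{eq:drift} vanish. Fix the shape of $T$ and regard $Y_T$ as a vector indexed by the labels. If the column end of $e$ is a leaf, its summand is the adjoint of $G$ acting on the label of that leaf. Otherwise $T_e+c$ and $T_e'$ have fewer edges than $T$, and the summand is $-Y_T/c_e+\tO(E_t)$ by induction.

Now sum the label of each column leaf against an eigenfunction of $G$. If one of these eigenfunctions is constant, that sum deletes the leaf, up to a bounded factor and an error $O(Z)$, and induction applies. Otherwise the resulting coordinate satisfies \eqref{eq:rec}, with each edge contributing at least $1/b$ to $a$. This gives $a\ge2/b$ when $T$ has two or more edges. For a single edge, either the row sums are constant and $Y_T=0$, or $a\ge\theta$. This proves the first bound in \eqref{eq:trees}. The second follows because $n(q(M)-q)$ is a bounded linear combination of the $Y_T$ for two-edge paths centered at a row.

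\emph{The clock.} Azuma's inequality gives $L_t-n^{-1}\sum_{i<t}\lambda(M_i)=o(1)$ w.o.p., and $\lambda(M)\asymp\sqrt n$ always. By \eqref{eq:trees}, $\lambda(M_t)=(1+o(1))n/\tau$ w.o.p.\ for $t\ge\sqrt{N\log N}$. This gives both clock estimates.

\emph{Expected number of cycles.} The new edges of a step are disjoint. A short cycle with $p\ge1$ new edges is therefore determined by $p$ old paths, which gives $O(N^p)$ candidates. To create a given candidate, the walk must visit one of $p$ specified rows and then leave all $p$ of them through specified zeros. This has probability $O(N^{-1/2-p})$. So a step creates $O(N^{-1/2})$ short cycles in expectation. By Lemma~\ref{lem:step}(c), for $t\ge\sqrt{N\log N}$,
\[
\bE Z(M_{t+1})\le\Big(1-\frac{4-o(1)}{b\tau}\Big)\bE Z(M_t)+O(N^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Lower bounds in Theorems~\ref{thm:snake} and~\ref{thm:plus}}
\begin{lemma}\label{lem:survive}
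Fix an integer $a\ge1$ and $0<\delta<1$. Take $\Theta(N)$ pairwise non-overlapping sets, each consisting of $a$ ones of $M_0$ in columns of sum $b$. With probability $1-o(1)$, at least $N^{\delta/2}$ of these sets meet no loop during the first $(1-\delta)(b/a)\tau\log N$ steps.
\end{lemma}

\begin{proof}
Let $n_t$ count the untouched sets and put $y_t=1-n_{t+1}/n_t$. Stop when $n_t<N^{\delta/2}$. Before then, Lemma~\ref{lem:step}(c) shows that $y_t$ has conditional mean $(1+o(1))a\lambda(M_t)/(bn)$. Its conditional second moment is $\tO(n_t^{-1}N^{-1/2}+N^{-1})$, and these moments sum to $o(1)$. By Lemma~\ref{lem:local}, with probability $1-o(1)$ the stopped sums satisfy $\sum y_t^2=o(1)$ and $\sum y_t\le(1-\delta+o(1))\log N$. Then the stopped count is at least $N^{\delta-o(1)}$, so stopping has not occurred.
\end{proof}

By (F4), $\pi$ is dominated by a constant multiple of the configuration model. A $\pi$-distributed matrix therefore shares $O(1)$ ones with a given $M_0$ and has $O(1)$ four-cycles, in expectation. Lemma~\ref{lem:survive} with $a=1$ now gives the lower bound in Theorem~\ref{thm:snake}, for every $M_0$.

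For Theorem~\ref{thm:plus} we use statistics that $S$ does not change. First place $\Theta(n)$ vertex-disjoint four-cycles on rows of sum at least two and columns of sum $b$, and complete them to $M_0\in\Sigma$ by (F4). Lemma~\ref{lem:survive} with $a=4$ shows that the distance from $\pi$ tends to one at time $(1-\delta)(b/4)\tau\log N$.

Next suppose $\theta<\infty$. Let $G\psi=-\theta\psi$, and let $\varphi$ be a nonconstant function of the row sum with mean zero over row stubs. Normalize both to have maximum absolute value one. The function $\psi$ has mean zero over column stubs. Put
\[
Y(M)=\sum_{i,j}M(i,j)\varphi(r_i)\psi(c_j).
\]
By (F1) and (F4), $|Y|\le J$ w.o.p.\ under $\pi$.

Choose $r,c$ with $|\varphi(r)\psi(c)|=1$. Place $h=\lfloor n/(2\Delta)\rfloor$ disjoint edges between rows of sum $r$ and columns of sum $c$. For a uniform completion, $Y$ has mean $\varphi(r)\psi(c)(h+h^2/(N-h))$. By (F1) and (F4), some $M_0\in\Sigma$ has $|Y(M_0)|\asymp N$. The single-edge case of \eqref{eq:drift} gives $Y(M_{t+1})=(1-\theta k_t/n)Y(M_t)+\omega_t$. Hence, w.o.p.,
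\[
|Y(M_t)|\ge N^{1-o(1)}e^{-\theta t/\tau}-\tO(\sqrt N).
\]
At time $(1-\delta)\tau\log N/(2\theta)$ this exceeds $J$, so the distance from $\pi$ again tends to one.\qed

\subsection{Proof of Proposition~\ref{prop:contract}}
We first show that inequalities such as (F2) survive conditioning. The scalar inequality used here also appears in the work of \citet{GR}.

\begin{lemma}\label{lem:transfer}
Let $\mu$ be a law on a finite set, and let maps $X_i$ satisfy $\sum_i\KL(X_i\nu\|X_i\mu)\le a\KL(\nu\|\mu)$ for all $\nu$. Let $E$ be an event such that each $\mu(E\mid X_i=x)$ is zero or at least $p>0$. Then $\mu(\cdot\mid E)$ satisfies the same inequality with constant $a/\phi(1-p)$.
\end{lemma}

\begin{proof}
We claim that $\phi(1+py)\ge\phi(1-p)\phi(1+y)$ for $y\ge-1$. The difference vanishes at $-1$, and vanishes with its derivative at $0$. Since $\phi(1-p)\le p^2$, its second derivative has the sign of a nondecreasing affine function that is nonnegative at $0$. So the difference is concave and then convex, with $0$ in the convex part. The claim follows.

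Given a density $f$ with respect to $\mu(\cdot\mid E)$, extend it by $1$ outside $E$. The extension is a $\mu$-density whose entropy is $\mu(E)$ times that of $f$. Its conditional mean given $X_i=x$ is $1+\mu(E\mid X_i=x)(f_i(x)-1)$, where $f_i$ is the marginal density of $f$. By the claim, its $i$th marginal entropy is at least $\mu(E)\phi(1-p)$ times that of $f$. Now apply the hypothesis.
\end{proof}

From now on $\mu$ is the uniform law on even simple configurations. Let $f$ be the density of $M_t$ with respect to $\pi$, viewed also as a function of lifts. Write $\Ent f=\bE f\log f-\bE f\log\bE f$, and let $\Ent_Vf$ be this quantity under $\mu(\cdot\mid\sigma\supset V)$. Define
\[
R_h=\bE\Ent_{\sigma\setminus B}f,
\]
where $\sigma\sim\mu$ and $B$ is a uniform set of $h$ edges of $\sigma$. Then $R_h$ is nondecreasing and $R_N=D_t$. Proposition~\ref{prop:contract} is the case $h=N$ of the next lemma.

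\begin{lemma}\label{lem:production}
For $\sqrt N\le h\le N$ we have $D_t-D_{t+1}\ge \sqrt N R_h/(Ch)-\negl$, with $C=C(\Delta)$.
\end{lemma}

\begin{proof}
Let $V$ have $h$ free stubs on each side. Let $y(V)$ count the pairs of free stubs whose vertices are equal or adjacent in $V$. Call $V$ \emph{typical} if $y(V)\le C(h^2/N+\log^2N)$. By \eqref{eq:close}, $\sigma\setminus B$ is typical w.o.p., uniformly over simple $\sigma$. Since $\Ent_Vf\le O(N\log N)\,\mu(f\mid\sigma\supset V)$, atypical $V$ contribute negligibly below.

\emph{Step 1: comparing block sizes.} Fact (F2) holds on a parity class with an extra factor $h/(h-2)$. Indeed, exchanging two fixed coordinates with probability $1/2$ preserves the other marginals and turns relative entropy on the class into relative entropy on all permutations. It remains to average over the two coordinates.

Let $V$ be typical with $h=\Omega(\sqrt N)$, and add any edge that keeps it simple. By a union bound, a uniform even completion then fails to be simple with probability $O(h/N+\log^2N/h)$. By (F4), this probability is also bounded away from one. Since $\phi(y)\ge1-2\sqrt y$, Lemma~\ref{lem:transfer} shows that $\mu(\cdot\mid\sigma\supset V)$ satisfies (F2), for the free stubs on either side, with constant
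\[
a_h=1+O\big(1/\log N+\sqrt{h/N}\big).
\]
Revealing the edge at a uniform free column stub and using the chain rule gives $R_{h-1}\ge(1-a_h/h)R_h-\negl$. As $\sum_{h\le N}(a_h-1)/h=O(1)$,
\begin{equation}\label{eq:sizes}
R_{h'}\ge \frac{h'}{Ch}R_h-\negl\qquad\text{for }\Omega(\sqrt N)\le h'\le h .
\end{equation}

\emph{Step 2: disjoint blocks suffice.} Put $h_0=\lfloor\sqrt N/(8\Delta)\rfloor$ and let $h_0/2\le h\le h_0$. Let $R_h^{\rm d}$ be the contribution of disjoint $B$ to $R_h$. If $B$ is not disjoint, two free stubs of $V=\sigma\setminus B$ lie at one vertex. Let $e,e'$ be their edges. For typical $V$ we have $a_h\le3/2$, so the chain rule gives
\[
\Ent_Vf\le2\,\bE\big(\Ent_{V+e}f+\Ent_{V+e'}f\mid V\big).
\]
A given set of $h-1$ edges can be extended by an adjacent edge in at most $2\Delta h$ ways. Therefore
\[
R_h-R_h^{\rm d}\le\frac{4\Delta h^2}{N-h+1}R_{h-1}+\negl\le\tfrac12R_h+\negl .
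\]

\emph{Step 3: a full cycle contracts entropy.} Let $\mathcal T$ be multiplication by a uniform $k$-cycle, acting between the two parity classes of permutations of $k$ points. Its density is at most $k/2$, so $\|\mathcal T-\bE\|_{1\to\infty}\le k/2$. Irreducible characters take the values $0,\pm1$ on a $k$-cycle. For $k\ge5$, all irreducible representations except the trivial and sign representations have dimension at least $k-1$. Thus $\|\mathcal T-\bE\|_{2\to2}\le1/(k-1)$.

Riesz--Thorin interpolation gives $\|\mathcal T-\bE\|_{3/2\to3}=O(k^{-1/3})$, and (F3) then gives $\|\mathcal T\|_{3/2\to3}\le1$ for large $k$. For a uniform input $\sigma$, its output $\sigma'$, and any densities $f_1,f_2$, it follows that $\bE f_1(\sigma)^{2/3}f_2(\sigma')^{2/3}\le1$. By the variational formula for entropy, the two coordinates of $(\sigma,\sigma')$ satisfy the hypothesis of Lemma~\ref{lem:transfer} with $a=3/2$.

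Let $V$ be typical, with $k\asymp\sqrt N$ free stubs on each side, all at distinct vertices. Let $\Lambda_V$ be the uniform law on pairs of simple completions that differ by a $k$-cycle, the first being even. Given one simple completion, a uniform cycle yields another with probability $1-\tO(1/k)$. So Lemma~\ref{lem:transfer} gives the constant $7/4$ for $\Lambda_V$. Also, the first marginal of $\Lambda_V$ is within a factor $1+o(1)$ of $\mu(\cdot\mid\sigma\supset V)$.

For a measure $\Lambda$ on pairs of matrices, define
\[
\mathcal E(\Lambda)=\sum_{M'}\inf_{y>0}\sum_M\Lambda(M,M')\,y\,\phi(f(M)/y).
\]
This is the entropy lost in passing from the first coordinate to the second. It is monotone, homogeneous and superadditive in $\Lambda$, and it equals $D_t-D_{t+1}$ for $\Lambda(M,M')=\pi(M)P(M,M')$. Applying the constant $7/4$ to the law proportional to $f(M)\Lambda_V(M,M')$ gives $\mathcal E(\Lambda_V)\ge\frac18\Ent_Vf$.

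\emph{Step 4: summing over loops.} For a set $B$ of $k$ edges put $w(B)=(k-1)!\prod_{e\in B}g(e)$. By Lemma~\ref{lem:step}(a), an admissible loop on $B$ with $k\asymp\sqrt N$ has probability at least $C^{-1}\prod_{e\in B}g(e)$. Hence $\pi(M)P(M,M')$ dominates $C^{-1}\sum_V\mu(\sigma\supset V)\,w(\sigma\setminus V)\,\Lambda_V(M,M')$, where $w(\sigma\setminus V)$ depends only on $V$. With $\alpha=N/(2nb)$, Step~3 yields
\[
D_t-D_{t+1}\ge C^{-1}\,\bE_\mu\sum_{\substack{B\text{ disjoint}\\ h_0/2\le|B|\le2h_0/\alpha}}w(B)\Ent_{\sigma\setminus B}f-\negl .
\]
Write $g=\alpha/N+(g-\alpha/N)$ and expand $w(B)$ according to the set $B'\subset B$ on which the first term is taken. Disjointness of $B$ is determined by $\sigma\setminus B$, and conditioning further reduces expected entropy. So we may replace $\Ent_{\sigma\setminus B}f$ by $\Ent_{\sigma\setminus B'}f$.

Adding $O(\sqrt N)$ independent edges with law proportional to $g-\alpha/N$ preserves disjointness with probability bounded below. A disjoint $B'$ of size $h\in[h_0/2,h_0]$ therefore receives total weight at least
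\[
\frac{(h-1)!}{CN^h}\sum_{k\le2h_0/\alpha}\binom{k-1}{h-1}\alpha^h(1-\alpha)^{k-h}\ \ge\ \frac1{C'h\binom Nh}.
\]
Here the negative binomial sum is at least $1/2$ by Markov's inequality. Thus $D_t-D_{t+1}\ge C^{-1}\sum_{h_0/2\le h\le h_0}R_h^{\rm d}/h-\negl$. Step~2 and \eqref{eq:sizes} finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:erase}}
Put $v_0=N-\lceil N/\log^2N\rceil$. Let $\nu$ be the law of a uniform lift $\sigma$ of $M_t$, of either parity. By (F4), $K_t(N)=D_t+O(1)$. For a partial matching $V$ define
\[
F(V)=\log\frac{\nu(\sigma\supset V)}{\unif(\sigma\supset V)} .
\]
Order the edges of $\sigma$ uniformly, let $V_i$ be the first $i$, and put $I_i=F(V_{i+1})-F(V_i)$. Then $K_t(i)=\bE F(V_i)$ is nondecreasing in $i$. Applying (F2) given $V_i$ shows that
\begin{equation}\label{eq:incr}
\bE I_i\le\frac{2K_t(N)}{N-i},\qquad\text{and hence}\qquad K_t(v_1)\le3N^{-\delta}K_t(N).
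\end{equation}
The variable $e^{I_i}$ is a conditional likelihood ratio bounded by $N$, and $y\log^2y\le C\phi(y)\log N$ on $[0,N]$. So $\bE I_i^2\le C\log N\,\bE I_i$. The Poincar\'e inequality for a uniform $i$-subset states that the variance of a function is at most $i$ times its expected conditional variance given a uniform $(i-1)$-subset of that set. It gives $\bE\Var(F(V_i)\mid\sigma)\le i\,\bE I_{i-1}^2$. For $i\le v_0$ we conclude that
\begin{equation}\label{eq:varent}
\bE I_i^2=\tO\Big(\frac{1+D_t}N\Big),\qquad \bE\Var(F(V_i)\mid\sigma)=\tO(1+D_t).
\end{equation}

For $v_1\le v\le v_0$, put $\rho=v/N$ and now let $\alpha=(1-\delta)N/(nb)$. Define
\[
\xi(k)=\lfloor(1-\delta)\alpha\rho(1-\rho)k\rfloor\ \text{ if }k\ge N^{1/3},\qquad \xi(k)=0\ \text{ otherwise}.
\]
Let $k^*=\min\{J,\lfloor UR\sqrt{n/q}\rfloor\}$, with $U,R$ as in Lemma~\ref{lem:step}(b).

\begin{lemma}\label{lem:onestep}
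For large $N$ and $v_1\le v\le v_0$,
\[
K_{t+1}(v)\le\bE K_t(v-\xi(k^*))+N^{4\delta}(N^{-1/2}+\chi_t)(1+\sqrt{D_t}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the record.} Split $g=g_0+g_1$ with $g_1=\alpha/N$. Both parts are $\Theta(1/N)$ on every edge. Mark each loop edge $e$ independently with probability $g_1/g(e)$. Let $A$ be an independent uniform set of $v$ row stubs, and let $V'$ consist of the edges at $A$ after the step. Then $K_{t+1}(v)$ is the relative entropy of $V'$.

Call an index $i$ \emph{eligible} if $x_i$ is marked, $u_i\in A$ and $u_{i-1}\notin A$. Choose $\xi(k)$ eligible indices uniformly and call them \emph{erased}. Given $N^{1/3}\le k\le J$, there are enough eligible indices w.o.p. This follows from bounded differences and the density bound of Lemma~\ref{lem:step}(c), which holds equally for the free walk. We discard outcomes with too few eligible indices or with $k\notin[2,J]$.

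Let $V$ consist of the old edges at $A$, other than the erased ones, so that $|V|=v-\xi(k)$. The \emph{pattern} specifies $k$, the marked indices, the erased indices, and the indices with $u_i\in A$. The \emph{record} $z$ consists of the pattern and the stubs $u_i,s_{i+1}$ for each $u_i\in A$. Then $(V,z)$ determines $V'$. For an erased edge, $z$ contains only its row stub. For any other loop edge outside $V$, it contains at most the column stub.

Let $P_\sigma(V,z)$ and $Q_\sigma(V,z)$ be the probabilities of $(V,z)$ for \snake{} and for the free walk. We write $P_\sigma(k,V)$ and $Q_\sigma(k,V)$ for the sums over records with a given $k$.

Condition the free walk on $V$ and the pattern. Each $x_i$ then ranges over either $V$ or $\sigma\setminus V$, and a disjoint tuple has weight proportional to $H_\sigma(x)$ times a product of factors $g_0,g_1$. Both ranges have $\Omega(v_1)$ edges. Therefore:
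\begin{equation}\label{eq:spread}
\text{given also the other loop edges, $x_i$ takes each value with probability }O(1/v_1).
\end{equation}
In particular, the tuple is inadmissible with conditional probability $O(J/v_1)$. Put $\gamma=N^{-1+3\delta}$. By Lemma~\ref{lem:step}(a),
\begin{equation}\label{eq:PQ}
P_\sigma(V,z)\le(1+\gamma\sqrt N)Q_\sigma(V,z),\qquad P_\sigma(k,V)=(1+O(\gamma\sqrt N))Q_\sigma(k,V).
\end{equation}

Let $P_V(z)$ be the average of $P_\sigma(V,z)$ under $\nu(\cdot\mid\sigma\supset V)$. Let $Q_V(z)$ be the average of $Q_\sigma(V,z)$ under $\unif(\cdot\mid\sigma\supset V)$. The free walk preserves $\unif$, so from $\unif$ it gives each $V'$ at most its uniform probability. The log-sum inequality yields
\begin{equation}\label{eq:split}
K_{t+1}(v)\le\bE F(V)+\sum_V\nu(\sigma\supset V)\sum_zP_V(z)\log\frac{P_V(z)}{Q_V(z)}+\negl .
\end{equation}

\emph{Step 2: changing the hidden edges.} Obtain $\tilde\sigma$ from $\sigma$ by exchanging the column stubs of two edges $e,e'$ outside $V$. We claim that, for each $k$,
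\begin{equation}\label{eq:lip}
\sum_{z\text{ with this }k}\big(Q_\sigma(V,z)-Q_{\tilde\sigma}(V,z)\big)_+\le\gamma\,Q_\sigma(k,V).
\end{equation}
Let $O$ be the set of endpoints of $e$ and $e'$. Drop the tuples in which two edges meet $O$. By \eqref{eq:spread} they carry a fraction $O(J^2/v_1^2)$ of the mass.

Map each remaining tuple to a tuple of $\tilde\sigma$ as follows. If it uses $e$ or $e'$, keep the row stub of that edge when its index is erased, and keep the column stub otherwise. This map is injective and preserves disjointness and the record. It also preserves the factors $g_0,g_1$, because erased edges carry the constant factor $g_1$. Only $H$ can change.

To compare the two values of $H$, drive both walks by the same initial row and column stubs. If $x$ meets $O$, then $H$ changes by $O(N^{-1/2})$, a relative change of $\tO(1/k)$. By \eqref{eq:spread}, such tuples carry a fraction $O(k/v_1)$ of the mass. If $x$ avoids $O$, the outcomes can differ only if a walk visits the rows of $O$ twice and reaches $x$ at a later draw. This has probability $O((J/N)^2Jk/N)$, a relative change of $\tO(1/N)$. The total loss is $\tO(N^{-1+2\delta})$, which proves \eqref{eq:lip}.

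By \eqref{eq:lip} and its reverse, each exchange changes $Q_\sigma(k,V)$ by a factor $1+O(\gamma)$. Hence \eqref{eq:lip} holds with $C\gamma d$ in place of $\gamma$ for completions of $V$ at transposition distance $d$. This follows by summation if $\gamma d\le1$, and is trivial otherwise.

\emph{Step 3: $V$ is nearly uniform.} Fix $\sigma$ and $k$. For the free walk, the order of the loop is uniform given its edges and marks. Given also $A$, the erased edges are therefore a uniform $\xi(k)$-subset of the marked edges at $A$.

Let $Q'_\sigma(k,V)$ be obtained by erasing such a subset whenever there are enough marked edges at $A$, without regard to eligibility. Then $Q'_\sigma\ge Q_\sigma$, with negligible relative excess mass. Under $Q'_\sigma$, the probability of $V$ given the marked tuple depends only on the number of marked edges and on how many of them lie in $V$. So \eqref{eq:spread} still holds, where now we condition on the marks and on which marked indices lie in $V$.

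Let $\tilde V=V-e+e'$, and interchange $e$ and $e'$ wherever they occur as marked edges. As in Step~2, this loses mass only through tuples with two edges meeting $O$ and through the change in $H$. Thus $Q'_\sigma(k,\tilde V)\ge(1-\gamma)Q'_\sigma(k,V)$. By (F1), $\log Q'_\sigma(k,V)$ is subgaussian on the scale $\gamma\sqrt N$ for uniform $V\subset\sigma$.

There are two consequences. First, outside a set of negligible mass,
\begin{equation}\label{eq:dom}
Q_\sigma(k,V)\le CN^{-1/2}\Big/\binom N{|V|}.
\end{equation}
Second, let $\zeta$ be the density of $V$ given $(\sigma,k)$ under \snake{}, relative to a uniform subset of $\sigma$ of the same size. Then
\begin{equation}\label{eq:zeta}
\|\zeta-1\|_2=O(\gamma\sqrt N).
\end{equation}
Here we used \eqref{eq:PQ}, and the fact that the normalized excess $Q'_\sigma-Q_\sigma$ is negligible in $L^1$ and bounded in $L^3$.

\emph{Step 4: the second term of \eqref{eq:split}.} Fix a possible $(V,z)$, and complete $V$ uniformly. Choose the unrecorded stubs of the loop one at a time, with their weights. At least $N/\log^2N$ stubs on each side are free, so each choice avoids the vertices already used with probability $1-O(J\log^2N/N)$. There are at most $2J$ choices, and $H$ varies by a bounded factor. Hence $P_V(z)/Q_V(z)\le e^{O(\log^4N)}$. Since $y\log y\le(1+\log y)(y-1)$ for $y\ge1$, the second term is at most
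\[
\tO(1)\sum_V\nu(\sigma\supset V)\sum_z(P_V(z)-Q_V(z))_+ .
\]
For each $V$, couple $\nu(\cdot\mid\sigma\supset V)$ and $\unif(\cdot\mid\sigma\supset V)$ as in (F1). For a uniform subset $V\subset\sigma$ of any given size, their relative entropy has mean at most $K_t(N)$. The expected distance is therefore $O(\sqrt{NK_t(N)})$. Apply \eqref{eq:PQ}, the last paragraph of Step~2 and \eqref{eq:dom}, and sum over $k\le J$. This bounds the second term by $\tO(\gamma\sqrt N)(1+\sqrt{D_t})$.

\emph{Step 5: the first term of \eqref{eq:split}.} Replace $V$ by a uniform subset of $\sigma$ of size $v-\xi(k)$. Each $k$ has conditional probability $O(N^{-1/2})$. By \eqref{eq:zeta}, \eqref{eq:varent} and the Cauchy--Schwarz inequality, the replacement changes $\bE F(V)$ by $\tO(\gamma\sqrt N)(1+\sqrt{D_t})$. Up to a negligible error, the new expectation is
\[
K_t(v)-\sum_{i=1}^J\bE\big[\bP(\xi(k)\ge i\mid\sigma)\,I_{v-i}\big].
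\]
The function $\xi$ is nondecreasing and $1\le q(M)\le C$. So Lemma~\ref{lem:step}(b) gives
\[
\bP(\xi(k)\ge i\mid\sigma)=\bP(\xi(k^*)\ge i)+\tO(N^{-1/2})+O(|q(M_t)-q|).
\]
By \eqref{eq:varent}, the expectation is $\bE K_t(v-\xi(k^*))+\tO(N^{-1/2}+\chi_t)(1+\sqrt{D_t})$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erase}]
Start at $v_0$ and repeatedly replace $v$ by $v-\xi(k^*)$, using independent copies of $k^*$, until $v\le v_1$. Each move decreases $\log(v/(N-v))$ by at most $O(J/N)$, and by $((1-\delta)^2+o(1))/(b\tau)$ in mean. The total decrease required is $(\delta+o(1))\log N$. Since $(1+3\delta)(1-\delta)^2>1$, Azuma's inequality shows that w.o.p.\ at most $W-\lceil\sqrt N\rceil$ moves are needed.

Iterate Lemma~\ref{lem:onestep} along these moves, using that $D_t$ is nonincreasing. For $t+W-\lceil\sqrt N\rceil\le j\le t+W$ we get
\begin{equation}\label{eq:window}
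K_j(v_0)\le\max_{t'}K_{t'}(v_1)+2WN^{4\delta}\big(N^{-1/2}+\max_{t'}\chi_{t'}\big)(1+\sqrt{D_t}),
\end{equation}
with maxima over $t\le t'\le t+W$.

At time $j$, the difference $D_j-R_{N-v_0}$ is the relative entropy of $v_0$ random edges of an even lift, with respect to the corresponding marginal of $\mu$. By (F4), that marginal is at least a constant times the uniform law on every simple partial matching. Conditioning a lift on its parity costs at most $\log2$, since the two parities are symmetric. Thus $R_{N-v_0}\ge D_j-K_j(v_0)-O(1)$. Lemma~\ref{lem:production} now gives
\[
D_{j+1}\le(1-a)D_j+a\big(K_j(v_0)+O(1)\big),\qquad a\asymp\frac{\log^2N}{\sqrt N}.
\]
Iterate this over the last $\lceil\sqrt N\rceil$ steps of the window. The factor $(1-a)^{\sqrt N}$ is negligible, and \eqref{eq:window} gives the result.
\end{proof}

\subsection{Upper bound in Theorem~\ref{thm:snake}}
Let $1/\delta$ be a large integer. Since $\kappa\ge1/b$, Lemma~\ref{lem:local} gives $\chi_t\le N^{o(1)}(N^{-i\delta}+N^{-1/2})$ for $iW\le t\le(i+1)W$. For $0\le i<1/\delta$, Proposition~\ref{prop:erase} and \eqref{eq:incr} therefore yield
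\[
D_{(i+1)W}\le3N^{-\delta}D_{iW}+N^{6\delta+(1-i\delta)/2}\big(1+\sqrt{D_{iW}}\big).
\]
As $D_0=O(N\log N)$, induction gives $D_{iW}=O(N^{1-i\delta+14\delta})$. So the entropy is $O(N^{14\delta})$ at time $W/\delta=(1+3\delta+o(1))b\tau\log N$.

By Proposition~\ref{prop:contract}, a further $15C\delta\sqrt n\log N$ steps make it $o(1)$. Here $C$ does not depend on $\delta$. Apply Pinsker's inequality and let $\delta\to0$.\qed

\subsection{Upper bound in Theorem~\ref{thm:plus}}
\begin{lemma}\label{lem:forest}
Let $\ell=\lceil4/\delta\rceil$. If the law of $M_t$ is invariant under $S$, then
\[
K_t(v_1)=\tO\Big(N^\delta+\bE Z(M_t)+\frac1N\sum_T\bE Y_T(M_t)^2\Big),
\]
where the sum is over typed trees with at most $\ell$ edges.
\end{lemma}

\begin{proof}
Put $v=v_1$ and $\rho=v/N$. Let $\mathbf n=(n_T)$ count the components of each type in the graph formed by the $v$ retained edges, including isolated vertices. By invariance, the partial matching is uniform given $\mathbf n$. Thus $K_t(v)\le\bE[-\log Q(\mathbf n)]$, where $Q$ is the law of $\mathbf n$ for a uniform partial matching.

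A component with more than $\ell$ edges occurs with probability $O(N\rho^\ell)=O(N^{-3})$. That event contributes $o(1)$, so consider only types with at most $\ell$ edges. Put
\[
\lambda_T=\rho^{e(T)}(1-\rho)^{\sum_wd_w-2e(T)}X_T^*/|\Aut T| .
\]
Let $\mathcal C$ range over the classes of rows and columns. Assigning vertices and stubs to the components gives
\[
Q(\mathbf n)=\prod_T\frac{\lambda_T^{n_T}}{n_T!}\ \prod_{\mathcal C}\frac{|\mathcal C|!}{|\mathcal C|^{|\mathcal C|}}\ \frac{(N/\rho)^v(1-\rho)^{-2(N-v)}}{\binom Nv^2v!}.
\]
Use $\binom Nv\le\rho^{-v}(1-\rho)^{-(N-v)}$ and Stirling's formula to obtain
\[
-\log Q(\mathbf n)\le\sum_T\lambda_T\phi(n_T/\lambda_T)+\Big(m+n-v-\sum_T\lambda_T\Big)+O(\log N).
\]

The term in parentheses is at most $o(1)$. To see this, percolate with parameter $\rho$ the branching tree in which the classes of children are size-biased. The root cluster is finite. For a root in $\mathcal C$, it has type $T$ with probability $\lambda_T/|\mathcal C|$ times the number of vertices of $T$ in $\mathcal C$. Summing over all trees gives $\sum\lambda_T(e(T)+1)=m+n$. The mean root degree gives $\sum\lambda_Te(T)=v$. Hence $\sum\lambda_T=m+n-v$, and trees with more than $\ell$ edges contribute $o(1)$.

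Now condition on $M_t$ and let $\bar n_T$ be the mean of $n_T$. Whether a copy of $T$ is a component depends on $O(1)$ edges. Sampling without replacement changes such probabilities by a factor $1+O(1/v)$. Hence $\Var n_T=O(\bar n_T+\bar n_T^2/v)=O(N^\delta\bar n_T)$, and
\[
\bE\,\lambda_T\phi(n_T/\lambda_T)=\bE\,n_T\log(n_T/\bar n_T)+\lambda_T\phi(\bar n_T/\lambda_T)\le O(N^\delta)+\lambda_T\phi(\bar n_T/\lambda_T).
\]
The last term is at most $(\bar n_T-\lambda_T)^2/\lambda_T$, and also at most $O(\log N)|\bar n_T-\lambda_T|$.

If $T$ has a cycle, then $\lambda_T=O(1)$ and $\bar n_T=O(Z)$. If $T$ is a tree, all but $O(Z)$ of its copies are induced. Then $\lambda_T\asymp N\rho^{e(T)}$ and
\[
\bar n_T-\lambda_T=O(\rho^{e(T)}|Y_T|)+O(N^\delta+Z).
\]
Use the quadratic bound when the first error dominates, and the linear bound otherwise.
\end{proof}

Start the chain from $S(M,\cdot)$, so that its law is invariant under $S$ at all times. Put $t_0=\lceil(1/(2\kappa)+\delta)\tau\log N\rceil$, and note that $1/(2\kappa)=\max\{b/4,1/(2\theta)\}$. For $t_0\le t=O(\tau\log N)$, Lemma~\ref{lem:local} gives
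\[
\bE Z(M_t)=O(1),\qquad \bE Y_T(M_t)^2=\tO(N),\qquad \chi_t=\tO(N^{-1/2}).
\]
By Lemma~\ref{lem:forest} and Proposition~\ref{prop:erase}, in this range
\[
D_{t+W}\le N^{6\delta}\big(1+\sqrt{D_t}\big).
\]
After $\lceil\log_2(1/\delta)\rceil$ windows the entropy is $O(N^{14\delta})$, and Proposition~\ref{prop:contract} finishes as before. The time used after $t_0$ is at most $C\delta\log(1/\delta)\,\tau\log N$, with $C$ independent of $\delta$. Letting $\delta\to0$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:worst}}
Take row sums $(2,1,1,4,\dots,4)$ and column sums $(n-1,n-2,n-2,1,\dots,1)$. The first three columns contain $3(n-3)+4$ ones, while the first three rows contain only four. So every matrix has the form
\[
\begin{pmatrix}A&0\\ \mathbf 1&B\end{pmatrix},
\]
where $\mathbf 1$ is an all-ones block, $B$ is a permutation matrix, and $A$ is a $3\times3$ matrix with both margins $(2,1,1)$. There are five choices of $A$, and exactly one has $A(1,1)=0$. Thus $E=\{M(1,1)=0\}$ has probability $1/5$. The first row and the first column have unique sums, so shuffling preserves $E$.

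Every arc between the six vertices of $A$ and the other vertices points away from $A$. To flip the entry $(1,1)$, the walk must therefore start in $A$ and choose its next three arcs in $A$. Each of the six vertices has at least $n-2$ outgoing arcs, at most two of which lie in $A$. So a step flips this entry with probability at most
\[
p=\frac9{n^2}\Big(\frac2{n-2}\Big)^3 .
\]
The Rayleigh quotient of the indicator of $E$ bounds the spectral gap by $5p/4$. From a state in $E$, the distance of $SP^t$ from $\pi$ is at least $4/5-tp$. Hence $\tmix^+(1/4)=\Omega(n^5)$. Finally, $\tmix\ge\tmix^+$ by convexity of total variation.\qed

\begin{thebibliography}{99}\small
\bibitem[Bender(1974)]{Bender} E.~A. Bender. The asymptotic number of non-negative integer matrices with given row and column sums. \emph{Discrete Math.} 10, 1974.
\bibitem[Berestycki and \c{S}eng\"ul(2019)]{BS} N.~Berestycki and B.~\c{S}eng\"ul. Cutoff for conjugacy-invariant random walks on the permutation group. \emph{Probab. Theory Related Fields} 173, 2019.
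\bibitem[Berger and Carstens(2018)]{BergerCarstens} A.~Berger and C.~J. Carstens. Smaller universes for sampling graphs with fixed degree sequence. arXiv:1803.02624, 2018.
\bibitem[Besag and Clifford(1989)]{BC89} J.~Besag and P.~Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 1989.
\bibitem[Bobkov and G\"otze(1999)]{BG} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem[Bollob\'as(1980)]{Bollobas} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.} 1, 1980.
\bibitem[Bristiel and Caputo(2024)]{BrCa} A.~Bristiel and P.~Caputo. Entropy inequalities for random walks and permutations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60, 2024. arXiv:2109.06009.
\bibitem[Chen et~al.(2005)]{CDHL} Y.~Chen, P.~Diaconis, S.~P. Holmes and J.~S. Liu. Sequential Monte Carlo methods for statistical analysis of tables. \emph{J. Amer. Statist. Assoc.} 100, 2005.
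\bibitem[Chen et~al.(2021)]{CLV} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}, 2021.
\bibitem[Diaconis and Shahshahani(1981)]{DS} P.~Diaconis and M.~Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57, 1981.
\bibitem[Fu et~al.(2026)]{FQW} W.~Fu, Q.~Qin and G.~Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.
\bibitem[Gao and Rouz\'e(2022)]{GR} L.~Gao and C.~Rouz\'e. Complete entropic inequalities for quantum Markov chains. \emph{Arch. Ration. Mech. Anal.} 245, 2022.
\bibitem[Hough(2016)]{Hough} B.~Hough. The random $k$ cycle walk on the symmetric group. \emph{Probab. Theory Related Fields} 165, 2016.
\bibitem[Matthews(1988)]{Matthews} P.~Matthews. A strong uniform time for random transpositions. \emph{J. Theoret. Probab.} 1, 1988.
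\bibitem[Maurey(1979)]{Maurey} B.~Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288, 1979.
\bibitem[Nie et~al.(2026)]{NWZ} Z.~Nie, G.~Wang and P.~Zhang. The Snake algorithm: a rejection-free sampler for binary matrices with fixed margins. arXiv:2608.17531, 2026.
\bibitem[Ricard and Xu(2016)]{RX} \'E.~Ricard and Q.~Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.} 44, 867--882, 2016.
\bibitem[Samorodnitsky(2016)]{Sam} A.~Samorodnitsky. On the entropy of a noisy function. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem[Tikhomirov and Youssef(2024)]{TY} K.~Tikhomirov and P.~Youssef. Regularized modified log-Sobolev inequalities and comparison of Markov chains. \emph{Ann. Probab.} 52, 2024.
\bibitem[Wormald(1995)]{Wormald} N.~C. Wormald. Differential equations for random processes and random graphs. \emph{Ann. Appl. Probab.} 5, 1995.
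\end{thebibliography}
\end{document}
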